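# Nonconvex Reweighting Attains the Optimal Accuracy in Tensor Robust PCA for Random Tensors with Decaying Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex models for tensor robust principal component analysis (TRPCA) are mostly applied to data of full rank, where they are observed to be more accurate than the tensor nuclear norm (TNN) model. We determine the best possible accuracy in an asymptotic random model. The tensor has size $n\times n\times m$, Haar-distributed t-SVD factors and arbitrary rank. Its nonzero singular values lie between $\exp(-n^{O(1)})$ and $1$, and each Fourier slice has at most $n/\log^6 n$ of them in any dyadic interval. Each entry is replaced, with probability $\rho\le 1/2-\delta$, by an independent value with polynomially bounded density. Either $m$ is bounded, or $m\le n^{1-\delta}$ and the slices share one spectrum.

An explicit function $\Delta(t)$ decides whether error $t$ is attainable. If $\Delta(t)\ge\delta$, polynomially many convex reweighting steps for the $e^\gamma$-type surrogate attain it with probability tending to one. If $\Delta(t)\le-\delta$, every estimator fails with probability tending to one. For a common spectrum, the optimal error is the singular value of index $(1-\sqrt\rho)n$, whereas the TNN error is at least the singular value of index $(1-\rho^{1/3})n$ for every regularization parameter. Both statements hold up to an index shift of $\varepsilon n$.

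**Keywords** Tensor robust principal component analysis · Tensor singular value decomposition · Nonconvex optimization · Reweighting · Optimal recovery

**Mathematics Subject Classification** 15A69 · 90C26 · 60B20

## 1 Introduction

Color images, videos and medical volumes are third-order arrays, and their entries are often damaged at unknown positions. TRPCA models the observation as $\mathcal X=\mathcal L+\mathcal E$, with $\mathcal E$ sparse, and seeks $\mathcal L$. Extending the matrix method of Candès et al. [5], Lu et al. [17] used the tensor singular value decomposition (t-SVD) [13] to formulate the convex model

$$\min_{\mathcal Z}\ \|\mathcal Z\|_*+\lambda\|\mathcal X-\mathcal Z\|_1. \tag{1.1}$$

Li, Li, Chen and Xiao [16] replaced its two terms by an $e^\gamma$-type function of the singular values and a weighted $\ell_p$-norm. On natural images with 10% corruption, they report an average peak signal-to-noise ratio of 43.5 dB, against 30.9 dB for (1.1). Their analysis concerns convergence to stationary points, so it does not explain this gain. Exact recovery theorems do not explain it either, since images have full rank. This leaves three questions. How small can the error be? Does a nonconvex method reach that error? Does (1.1) miss it?

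Earlier work treats other regimes. The convex guarantees in [5,17] require a rank that is a vanishing fraction of the dimension, as does the result of Ganesh et al. [7] for dense errors. Agarwal et al. [1] bound the error for approximately low-rank matrices, but their bounds retain a term governed by the size of the entries. Gong et al. [9] describe the local geometry of a nonconvex $\ell_1$ model at ranks up to about $\sqrt n$.

For Gaussian measurements, the nuclear norm has a sharp threshold [2]. Romanov and Gavish [20] give numerical evidence that nonconvex shrinkage nearly reaches the parameter count in that setting. Kümmerle and Mayrink Verdun [15] observe that reweighting completes matrices with exponentially decaying spectra from very few entries, and they prove local convergence. We know of no earlier result that locates the optimal error for full-rank corrupted data at the level of the index of a singular value.

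We study the random model of Sect. 3.1, which assumes Haar factors, decaying spectra and random-valued impulse noise of rate below $1/2$. The main contributions are as follows.

(a) We define a margin $\Delta(t)$ and prove that reweighting attains error at most $t$ whenever $\Delta(t)\ge\delta$ (Theorem 1). The algorithm starts from (1.1). It is not told the spectrum, the error rate or the error positions.

(b) We prove that no estimator attains error $t$ when $\Delta(t)\le-\delta$, even if it knows the spectrum and the error positions (Theorem 2). Thus locating the errors and computing efficiently cost nothing at this threshold.

(c) When the slices share a spectrum $\sigma_1\ge\dots\ge\sigma_n$, we prove that (1.1) cannot resolve more than about $(1-\rho^{1/3})n$ singular values, while the optimum is $(1-\sqrt\rho)n$ (Theorem 3 and Corollary 1). For $\sigma_i=e^{-i}$, its error is exponentially larger than the optimum.

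Several ingredients come from earlier work. The algorithm is a multi-stage convex relaxation [24], with the weights of [6] and a graduated rank surrogate as in [18]. Recovering a spectrum in stages appears in [11], and reaching capacity by successive decoding of decaying amplitudes appears in [12]. Our dual certificates build on [5,7,10]. The trace identity in Lemma 5 is a tensor form of the computation behind Wachter's law [23], used in the spirit of the area theorem argument of [14]. The proof of Theorem 2 adapts the integration by parts behind the van Trees inequality [8].

Section 2 collects notation and tools. Section 3 presents the model and the algorithm. Section 4 proves the recovery guarantee, Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Tensors belong to $\mathbb R^{n\times n\times m}$, and $\ell=\log n$. The norms $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $e$ for an entry, $\mathbf 1_e$ for its unit tensor, and $u$ for a tube. The map $\iota_u$ places a vector of $\mathbb R^m$ in tube $u$.

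For a subspace or a set of entries $T$, the orthogonal projection is $P_T$. Norms of linear maps are Euclidean operator norms. A *Bernoulli set of density $p$* contains each entry independently with probability $p$.

Throughout, $n$ is large and $m\le n$. Constants $c,C>0$ depend only on the fixed parameters of Sect. 3.1. An event holds *with high probability* (w.h.p.) if its failure probability is $O(n^{-D})$, where $D$ can be prescribed by adjusting the constants. Polynomially many such events may therefore be intersected.

### 2.2 Review of the t-SVD

Let $\zeta=e^{2\pi\mathrm i/m}$. The Fourier slices of $\mathcal Z$ are $\hat Z_k=\sum_h\zeta^{-kh}\mathcal Z(:,:,h)$ for $k\in\mathbb Z_m$. The t-product $*$ multiplies corresponding Fourier slices, and $\mathcal Z^T$ has slices $\hat Z_k^*$. The TNN and its dual norm are

$$\|\mathcal Z\|_*=\frac1m\sum_k\|\hat Z_k\|_*,\qquad \|\mathcal Z\|=\max_k\|\hat Z_k\|.$$

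Since $\|\mathcal Z\|_F^2=m^{-1}\sum_k\|\hat Z_k\|_F^2$, we have

$$\|\mathcal Z\|_\infty\le\|\mathcal Z\|\le\sqrt m\|\mathcal Z\|_F,\qquad \|\mathcal Z\|_F\le\sqrt m\|\mathcal Z\|_*,\qquad \|\mathcal Z\|_*\le\sqrt n\|\mathcal Z\|_F\le n\|\mathcal Z\|.$$

For a real function $f$ with $f(0)=0$, the tensor $f[\mathcal Z]$ is obtained by applying $f$ to the singular values of every Fourier slice. If $f$ is $\Lambda$-Lipschitz, so is $\mathcal Z\mapsto f[\mathcal Z]$ in the Frobenius norm [3].

Let $\mathbb G$ be the group of orthogonal tensors whose Fourier slices with $2k=0$ have determinant one. It is a product of copies of $SO(n)$ and $U(n)$, with one factor for each pair $\{k,-k\}$. We give it the $\ell_2$-sum of the Frobenius metrics. Let $\mathcal U,\mathcal V$ be independent Haar elements of $\mathbb G$, and put

$$\Theta\mathcal Z=\mathcal U*\mathcal Z*\mathcal V^T.$$

The map $\Theta$ is orthogonal. In operator norm, it is a $\sqrt2$-Lipschitz function of $(\mathcal U,\mathcal V)$.

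For a multi-rank $\mathbf r=(r_k)$ with $r_k=r_{-k}$, let $T_0$ consist of the tensors whose $k$-th Fourier slice vanishes on the block $i,j>r_k$. Let $\mathcal J_0$ have Fourier slices $\operatorname{diag}(I_{r_k},0)$. The associated tangent space, polar factor and relative dimensions are

$$T=\Theta T_0,\qquad \mathcal J=\Theta\mathcal J_0,\qquad d_k=1-(1-r_k/n)^2. \tag{2.1}$$

### 2.3 Concentration

**Lemma 1** *The following bounds hold.*

*(i) [19, Theorem 5.17] If $F$ is $\Lambda$-Lipschitz on $\mathbb G$ or $\mathbb G^2$, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-cnx^2/\Lambda^2}$.*

*(ii) [4, Theorem 6.7] If $\Gamma$ is a Bernoulli set and $\sum_e(F(\Gamma')-F(\Gamma'\triangle\{e\}))^2\le v$ for every set $\Gamma'$, then $\mathbb P(|F(\Gamma)-\mathbb EF|>x)\le2e^{-x^2/(2v)}$.*

*(iii) [21, Theorem 1.4] If $X_i$ are independent centered symmetric matrices of order at most $n^3$, with $\|X_i\|\le v$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then w.h.p. $\|\sum_iX_i\|\le C(\sqrt{v\ell}+v\ell)$.*

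**Lemma 2** *Let $\mathcal W=\Theta\mathcal W_0$, where $\mathcal W_0$ is fixed, $\|\mathcal W_0\|\le1$ and $\|\mathcal W_0\|_F^2\le Cn\ell^{-5}$. Then w.h.p. every horizontal and lateral slice of $\mathcal W$ has Frobenius norm at most $C\ell^{-5/2}$, and $\|\mathcal W\|_\infty\le C\ell^{-2}(nm)^{-1/2}$.*

*Proof* Let $z_k$ be the $j$-th column of $\hat W_{0,k}\hat V_k^*$. The $j$-th lateral slice of $\mathcal W$ has norm $(m^{-1}\sum_k\|z_k\|^2)^{1/2}$. This is a $\sqrt2$-Lipschitz function of $\mathcal V$ with mean square $\|\mathcal W_0\|_F^2/n$. Lemma 1(i) gives the first bound, and horizontal slices are treated in the same way.

Given $\mathcal V$, the entry $\mathcal W_{ijh}=m^{-1}\sum_k\zeta^{kh}(\hat U_kz_k)_i$ has mean zero and is $C\ell^{-5/2}m^{-1/2}$-Lipschitz in $\mathcal U$. Apply Lemma 1(i) again. □

**Lemma 3** *Let $\Xi$ have independent centered entries bounded by $v$, and let $K$ be a fixed linear map. Then w.h.p.*

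$$\|K\Xi\|\le Cv\|K\|\sqrt{nm},\qquad |(K\Xi)_e|\le Cv\sqrt\ell\,\|K^*\mathbf 1_e\|_F\quad\text{for all }e.$$

*Proof* The second bound is Hoeffding's inequality. For unit $x,y\in\mathbb C^n$, the functional $\mathcal Z\mapsto\operatorname{Re}x^*\hat Z_ky$ has norm at most $\sqrt m$. Hoeffding's inequality and a union bound over $k$ and two $1/4$-nets, each of size at most $9^{2n}$, give the first bound. □

## 3 The TRPCA Model and Algorithm

### 3.1 The Data Model

Fix $0<\delta<1/2$, $a\ge1$ and an integer $m_0$. We make four assumptions.

- **(A1) Signal.** $\mathcal L=\mathcal U*\mathcal S*\mathcal V^T$. Here $\mathcal S$ is deterministic, with Fourier slices $\operatorname{diag}(\sigma_{1k},\dots,\sigma_{nk})$ in nonincreasing order. Every $\sigma_{ik}$ is zero or lies in $[e^{-n^a},1]$.
- **(A2) Decay.** For every $k$ and $t>0$, at most $n/\ell^6$ of the $\sigma_{ik}$ lie in $(t,2t]$.
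- **(A3) Noise.** $\mathcal X_e=\mathcal L_e$ on a Bernoulli set $\Gamma$ of density $1-\rho$, where $\rho\le1/2-\delta$. On $\Omega=\Gamma^c$ we have $\mathcal X_e=\xi_e$. Each $\xi_e$ has a density bounded by $n^a$. The $\xi_e$, the set $\Gamma$ and $(\mathcal U,\mathcal V)$ are all independent.
- **(A4) Shape.** Either (I) $m\le m_0$, or (II) $m\le n^{1-\delta}$ and $\sigma_{ik}$ does not depend on $k$.

Assumption (A2) holds for $\sigma_{ik}=\exp(-i^\beta)$ with any fixed $0<\beta\le1$. It also holds for every tensor of tubal rank at most $n/\ell^6$. Assumption (A3) is the random-value replacement used in the experiments of [16].

Put $\mathcal E=\mathcal X-\mathcal L$ and $b=a+4$. A union bound shows that, with probability at least $1-2/n$,

$$|\mathcal E_e|\ge n^{-b}\quad\text{for all }e\in\Omega. \tag{3.1}$$

### 3.2 The Margin

Let $f_k=m^{-1/2}(\zeta^{kh})_h$. Let $D$ be an $m\times m$ diagonal matrix with independent Bernoulli$(p)$ diagonal entries. For $A\subset\mathbb Z_m$ and a multi-rank $\mathbf r$, define

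$$\psi_p(A)=\mathbb E\dim\operatorname{span}\{Df_k:k\in A\},\qquad \Delta_p(\mathbf r)=\min_{A=-A\ne\emptyset}\frac1{|A|}\Big(\psi_p(A)-\sum_{k\in A}d_k\Big).$$

Thus $\psi_p(A)$ counts the equations that one clean pattern in a tube provides about the frequencies in $A$. The inequalities form a polymatroid, as in multiple-access channels [22].

**Definition 1** For $t\ge0$, let $r_k(t)=\#\{i:\sigma_{ik}>t\}$. The *margin* at level $t$ is $\Delta(t)=\Delta_{1-\rho}(\mathbf r(t))$.

The margin is nondecreasing in $t$. By (A2), for every fixed $C$,

$$r_k(n^{-C})=O(n\ell^{-5}),\qquad r_k(n^{-C}t)-r_k(t)=O(n\ell^{-5}),\qquad \Delta(n^{-C}t)=\Delta(t)+o(1). \tag{3.2}$$

**Remark 1** The matrix $(Df_k)_{k\in A}$ is a contraction, so its rank is at least its squared Frobenius norm. Hence $\psi_p(A)\ge p|A|$, with equality for $A=\mathbb Z_m$. If all $r_k$ equal $r$, and $d$ is the common value of the $d_k$, this gives

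$$\Delta_p(\mathbf r)=p-d=(1-r/n)^2-(1-p).$$

For unequal ranks, counting parameters is not enough. When $m=3$, positive margin means

$$d_0<1-(1-p)^3,\qquad 2d_1<3p-p^3,\qquad d_0+2d_1<3p.$$

In both regimes of (A4), $\Delta_p(\mathbf r)$ is $C$-Lipschitz in $p$. In regime (I), this follows by coupling the masks.

### 3.3 The Algorithm

Multiplied by $\gamma e^{-\gamma}$, the rank surrogate of [16] becomes $m^{-1}\sum\gamma\sigma/(\gamma+\sigma)$, where the sum runs over all Fourier singular values. This is the TNN minus a convex function with gradient $g_\gamma[\mathcal Z]$, where

$$g_\gamma(\sigma)=1-\frac{\gamma^2}{(\gamma+\sigma)^2}.$$

The function $g_\gamma$ is $(2/\gamma)$-Lipschitz. We linearize the subtracted term, use the entry weights of [16] with exponent one, and halve $\gamma$ after each step. This gives the convex objectives

$$\Phi_s(\mathcal Z)=\|\mathcal Z\|_*-\langle\mathcal G_s,\mathcal Z\rangle+\lambda\sum_ew_{s,e}|\mathcal X_e-\mathcal Z_e|.$$

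**Algorithm 1** (Graduated reweighting)

*Input:* $\mathcal X$, $\delta$, $a$. Set $\lambda=(nm\ell)^{-1/2}$, $\gamma_s=2^{-s}n^{-b-5}$ and $s_*=\lceil2n^a\rceil$.

1. Set $\mathcal G_0=0$ and $w_{0,e}=1$. Let $\mathcal L_1$ minimize $\Phi_0$.
2. For $s=1,\dots,s_*$:
   - Let $\tilde r_k$ count the singular values above $\gamma_s$ in the $k$-th Fourier slice of $\mathcal L_s$. Let $\tilde p$ be the fraction of entries with $|(\mathcal X-\mathcal L_s)_e|\le\gamma_s$.
   - Set $\tilde\Delta=\Delta_{\tilde p}(\tilde{\mathbf r})$ in regime (I), and $\tilde\Delta=\min_k(1-\tilde r_k/n)^2-(1-\tilde p)$ in regime (II). If $\tilde\Delta<\delta/2$, return $\mathcal L_s$.
   - Set $\mathcal G_s=g_{\gamma_s}[\mathcal L_s]$ and $w_{s,e}=\gamma_s/(\gamma_s+|(\mathcal X-\mathcal L_s)_e|)$. Let $\mathcal L_{s+1}$ minimize $\Phi_s$.
3. Return $\mathcal L_{s_*+1}$.

Minimizers exist because $\|\mathcal G_s\|<1$.

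### 3.4 Computational Complexity

The algorithm solves at most $s_*+1$ semidefinite programs of polynomial size. Put $t_s=n^{-9}\gamma_s$. By Lemma 7, it suffices to minimize $\Phi_s$ to additive accuracy $t_s$, which requires only polynomially many bits. With these inexact solves, the error bound $t$ in Theorem 1 becomes $\max\{t,e^{-n^a}\}$.

## 4 Recovery Analysis of the Algorithm

We first show that a random set of entries determines a tangent vector stably whenever the margin is positive. We then construct a dual certificate for each step.

In Lemmas 4–6, $T$ is as in (2.1) for a fixed multi-rank, whose components are equal in regime (II). The set $\Gamma$ is any Bernoulli set of density $p$ independent of $(\mathcal U,\mathcal V)$. For $\ell^{-2}\le\tau\le1$, put

$$R_\Gamma=P_T(P_TP_\Gamma P_T+\tau I)^{-1}P_T.$$

Then $0\preceq R_\Gamma\preceq\tau^{-1}I$. The resolvent identity gives

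$$R_{\Gamma'}-R_\Gamma=R_{\Gamma'}P_{\Gamma\setminus\Gamma'}R_\Gamma\qquad(\Gamma'\subset\Gamma). \tag{4.1}$$

**Lemma 4** *Consider two cases. In case (i), $\mathcal Y$ is a fixed tensor with $\|\mathcal Y\|_F=1$ supported on a tube $u$, and $R=R_{\Gamma\setminus u}$. In case (ii), $\mathcal Y=\Theta\mathcal Y_0$ with $\mathcal Y_0$ fixed and $\|\mathcal Y_0\|_F=1$, and $R=R_\Gamma$. In both cases, $F=\langle\mathcal Y,R\mathcal Y\rangle$ satisfies*

$$\mathbb P(|F-\mathbb EF|>x)\le4\exp(-cn\tau^8x^2).$$

*Proof* Fix $\Gamma$. Since $P_T=\Theta P_{T_0}\Theta^*$, both $F$ and $\langle\mathcal Y,R\mathbf 1_e\rangle$ are $C\tau^{-2}$-Lipschitz in $(\mathcal U,\mathcal V)$. By Lemma 1(i), it remains to prove concentration of $\bar F(\Gamma)=\mathbb E_{\mathcal U,\mathcal V}F$.

Let $e$ be any entry, outside $u$ in case (i). Changing the signs of two horizontal slices of $\mathcal U$ preserves its law. It conjugates $R$ by a sign operator, because that operator commutes with the mask. The same holds for $\mathcal V$.

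Choose the two slices so that the sign at $e$ changes and, in case (i), the sign on $u$ does not. Then $\langle\mathcal Y,R\mathbf 1_e\rangle$ changes sign, so its mean is zero. Therefore $\alpha_e=\mathbb E_{\mathcal U,\mathcal V}\langle\mathcal Y,R\mathbf 1_e\rangle^2$ satisfies

$$\alpha_e\le C\tau^{-4}/n,\qquad \sum_e\alpha_e\le\tau^{-2}.$$

Let $R^-$ and $R^+$ be the resolvents without and with $e$. By (4.1),

$$R^-\mathbf 1_e=(1+R^-_{ee})R^+\mathbf 1_e,\qquad \langle\mathcal Y,(R^--R^+)\mathcal Y\rangle=\langle\mathcal Y,R^-\mathbf 1_e\rangle\langle\mathcal Y,R^+\mathbf 1_e\rangle.$$

Thus adding or removing $e$ changes $\bar F$ by at most $2\alpha_e/\tau$. The squares of these changes sum to at most $C\tau^{-8}/n$, for every $\Gamma$. Apply Lemma 1(ii). □

Define the $m\times m$ matrices $Q_u=\iota_u^*R_{\Gamma\setminus u}\iota_u$ and $D_u=\iota_u^*P_\Gamma\iota_u$. They are independent, and (4.1) gives

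$$\iota_u^*R_{\Gamma\setminus u}=(I+Q_uD_u)\,\iota_u^*R_\Gamma. \tag{4.2}$$

**Lemma 5** *Suppose that $\Delta_p(\mathbf r)$ is bounded below by a positive constant. Then w.h.p. $\max_u\|Q_u\|\le C$, with $C$ independent of $\tau$. If all $d_k$ equal $d$, then also w.h.p.*

$$\max_u\Big\|Q_u-\frac d{p-d}I\Big\|\le C\tau+o(1).$$

*Proof* Even permutations of rows and columns show that $\bar Q=\mathbb EQ_u$ does not depend on $u$. A cyclic shift of all tubes commutes with $P_T$ and preserves the law of $\Gamma$. Hence $\bar Q$ is circulant:

$$\bar Q=\sum_kq_kf_kf_k^*,\qquad q_k=q_{-k}\ge0.$$

Lemma 4(i) and a net of size $9^m$ give, w.h.p.,

$$\max_u\|Q_u-\bar Q\|\le C\tau^{-4}\sqrt{(m+\ell)/n}\le n^{-c}. \tag{4.3}$$

It remains to estimate the $q_k$.

After complexification, let $F_k=\sum_u\iota_uf_kf_k^*\iota_u^*$ be the projection onto frequency $k$. It commutes with $P_T$, and $\operatorname{tr}(F_kP_T)=d_kn^2$. Take the trace of $R_\Gamma(P_\Gamma+\tau I)P_T=P_T$ against $F_k$ and use (4.2):

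$$d_k=\frac1{n^2}\sum_uf_k^*(I+Q_uD_u)^{-1}Q_u(D_u+\tau I)f_k.$$

The inverse equals $I-Q_uD_u(I+D_uQ_uD_u)^{-1}D_u$, so its norm is at most $2/\tau$. By (4.3), we may take expectations and replace $Q_u$ by $\bar Q$ at a cost of $o(1)$. With $v_k=Df_k$, we obtain

$$d_k=\beta_k+\tau q_k(1-\beta_k)+o(1),\qquad \beta_k=\mathbb E\,q_kv_k^*\Big(I+\sum_jq_jv_jv_j^*\Big)^{-1}v_k\in[0,1]. \tag{4.4}$$

Suppose first that all $d_k$ equal $d$. We have $q_{\min}D\preceq\sum_jq_jv_jv_j^*\preceq q_{\max}D$ and $\mathbb E\|v_k\|^2=p$. Applying (4.4) at the extreme indices gives

$$\frac{pq_{\max}}{1+q_{\max}}\le d+o(1),\qquad \frac{pq_{\min}}{1+q_{\min}}\ge d-\tau q_{\max}-o(1).$$

Since $p-d\ge c$, both assertions follow.

Now let $m\le m_0$, and suppose that $q_{\max}$ is unbounded along some sequence of instances. Pass to a subsequence on which $m$ is fixed, $q_{\max}\to\infty$, and every $q_k/q_{\max}$ converges. Let $A$ be the set of indices with positive limit. It is nonempty and symmetric.

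Put $M_A=\sum_{k\in A}q_kv_kv_k^*$. For each of the finitely many values of $D$,

$$\sum_{k\in A}q_kv_k^*\Big(I+\sum_jq_jv_jv_j^*\Big)^{-1}v_k\ \ge\ \operatorname{tr}\big[M_A(M_A+o(q_{\max})I)^{-1}\big]\ \longrightarrow\ \dim\operatorname{span}\{v_k:k\in A\}.$$

By (4.4), $\sum_{k\in A}d_k\ge\psi_p(A)-o(1)$. This contradicts the assumed margin. □

**Lemma 6** *If $\Delta_p(\mathbf r)$ is bounded below by a positive constant, then w.h.p.*

$$\|P_\Gamma\mathcal Z\|_F^2\ge c\,\ell^{-1}\|\mathcal Z\|_F^2\qquad\text{for all }\mathcal Z\in T. \tag{4.5}$$

*Proof* Write $\Gamma=\Gamma'\cup\Gamma''$ with independent Bernoulli sets. Give $\Gamma''$ a constant density $\eta$ so small that $\Gamma'$ retains half the margin. Put $R=R_{\Gamma'}$ and $\tau=c_1/\ell$. Since $R\preceq R_{\Gamma'\setminus u}$, Lemma 5 gives $R_{ee}\le C$ for all $e$, w.h.p.

Condition on $R$ and $T$. The operator

$$X=\frac\tau\eta R^{1/2}(P_{\Gamma''}-\eta I)R^{1/2}$$

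is a sum of independent centered terms, one for each entry. It satisfies the hypotheses of Lemma 1(iii) with $v=C\tau/\eta$. For small $c_1$, therefore, $\|X\|\le1/2$ w.h.p. On $T$,

$$2P_TP_\Gamma P_T\succeq P_T\Big(P_{\Gamma'}+\frac\tau\eta P_{\Gamma''}\Big)P_T=R^{-1/2}(I+X)R^{-1/2}\succeq\frac\tau2I.\qquad\square$$

We return to the data model, so that $\Gamma$ is the clean set. At step $s$, let $T$ and $\mathcal J$ correspond to $\mathbf r(t_s)$, and put $\mathcal N=P_{T^\perp}\mathcal L$. Then $\|\mathcal N\|\le t_s$.

**Lemma 7** *Suppose that (4.5) holds and that some $\mathcal Y$ satisfies*

1. *$\mathcal Y+\mathcal G_s-\mathcal J\in T^\perp$, with $\|\mathcal Y+\mathcal G_s-\mathcal J\|\le1/2$;*
2. *$\mathcal Y_e=\lambda w_{s,e}\operatorname{sgn}\mathcal E_e$ on $\Omega$;*
3. *$|\mathcal Y_e|\le\lambda(w_{s,e}-c)$ on $\Gamma$.*

*Then $\Phi_s(\mathcal Z)\le\Phi_s(\mathcal L)+\epsilon$ implies $\|\mathcal Z-\mathcal L\|_F\le Cn\ell(\|\mathcal N\|_*+\epsilon)$. In particular,*

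$$\|\mathcal L_{s+1}-\mathcal L\|_F\le n^3t_s\le n^{-5}\gamma_{s+1}, \tag{4.6}$$

*and $\mathcal L_{s+1}=\mathcal L$ if $\mathcal N=0$.*

*Proof* Put $\mathcal H=\mathcal Z-\mathcal L$. Choose $\mathcal B\in T^\perp$ with $\|\mathcal B\|\le1$ and $\langle\mathcal B,\mathcal H\rangle=\|P_{T^\perp}\mathcal H\|_*$. Since $\|\mathcal J+\mathcal B\|\le1$,

$$\|\mathcal Z\|_*\ge\langle\mathcal J+\mathcal B,\mathcal Z\rangle\ge\|\mathcal L\|_*-2\|\mathcal N\|_*+\langle\mathcal J,\mathcal H\rangle+\|P_{T^\perp}\mathcal H\|_*.$$

By conditions 2 and 3, the last term of $\Phi_s$ increases by at least $-\langle\mathcal Y,\mathcal H\rangle+c\lambda\|P_\Gamma\mathcal H\|_1$. Adding these bounds and using condition 1 gives

$$\tfrac12\|P_{T^\perp}\mathcal H\|_*+c\lambda\|P_\Gamma\mathcal H\|_1\le2\|\mathcal N\|_*+\epsilon.$$

By (4.5), $\|\mathcal H\|_F\le C\sqrt\ell\,(\|P_\Gamma\mathcal H\|_F+\|P_{T^\perp}\mathcal H\|_F)$. The conclusions follow from $\lambda^{-1}\le n\sqrt\ell$ and $\|\mathcal N\|_*\le nt_s$. □

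For the next two lemmas, write $\Gamma=\Gamma_1\cup\Gamma_2$ with independent Bernoulli sets. Give $\Gamma_2$ a constant density $\eta\le\delta$, so small that passing from $\Gamma$ to $\Gamma_1$ lowers every margin by at most $\delta/12$.

When $P_TP_{\Gamma_i}P_T$ is invertible on $T$, define

$$K_i=P_{\Gamma_i}P_T(P_TP_{\Gamma_i}P_T)^{-1}P_T.$$

Its range is supported on $\Gamma_i$, and $P_T(I-K_i)=0$.

**Lemma 8** *W.h.p., the hypotheses of Lemma 7 hold for $s=0$.*

*Proof* By (3.2), Lemma 2 applies to $\mathcal J$. Hence $\|\mathcal J\|_\infty=o(\lambda)$ and, for $e=(i,j,h)$,

$$\|P_T\mathbf 1_e\|_F^2\le\|\mathcal J(i,:,:)\|_F^2+\|\mathcal J(:,j,:)\|_F^2\le C\ell^{-5}.$$

Lemma 1(iii) gives $P_TP_{\Gamma_2}P_T\succeq(\eta/2)P_T$ w.h.p. This implies (4.5), together with $\|K_2\|\le C$ and $\|K_2^*\mathbf 1_e\|_F\le C\ell^{-5/2}$.

Condition on $\mathcal U,\mathcal V,\Gamma_2$. For $e\notin\Gamma_2$, let $\pi_+,\pi_-,\pi_0$ be the probabilities that $\mathcal E_e$ is positive, negative and zero. Then $\pi_\pm\le\rho/(1-\eta)\le(1-\delta)/2$, so $\pi_0-|\pi_+-\pi_-|\ge\delta$. Define

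$$\mathcal Y^0_e=\begin{cases}\mathcal J_e,&e\in\Gamma_2,\\ \lambda\operatorname{sgn}\mathcal E_e,&e\in\Omega,\\ \big(\mathcal J_e-\lambda(\pi_+-\pi_-)\big)/\pi_0,&e\in\Gamma\setminus\Gamma_2.\end{cases}$$

On $\Gamma$ we have $|\mathcal Y^0_e|\le(1-\delta+o(1))\lambda$. The tensor $\Xi=\mathcal Y^0-\mathcal J$ has independent centered entries bounded by $2\lambda$.

Set $\mathcal Y=\mathcal Y^0-K_2\Xi$. Then $\mathcal Y-\mathcal J=(I-K_2)\Xi\in T^\perp$. Lemma 3 gives

$$\|(I-K_2)\Xi\|\le C\ell^{-1/2},\qquad \|K_2\Xi\|_\infty\le C\lambda\ell^{-2}.$$

All three conditions follow. □

**Lemma 9** *Let $s\ge1$ and $\Delta(t_s)\ge\delta/3$. W.h.p., the following holds: if (3.1) is satisfied and $\mathcal L_s$ is any tensor with $\|\mathcal L_s-\mathcal L\|_F\le n^{-5}\gamma_s$, then the hypotheses of Lemma 7 are satisfied at step $s$.*

*Proof* Write $\gamma=\gamma_s$. Lemma 6, applied to $\Gamma_1$, gives (4.5) and $\|K_1\|\le C\sqrt\ell$. Put

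$$\mathcal W=\mathcal J-g_\gamma[\mathcal L-\mathcal N].$$

This tensor has the form $\Theta\mathcal W_0$ with $\mathcal W_0$ fixed. Its nonzero singular values are $\gamma^2/(\gamma+\sigma_{ik})^2$ for $\sigma_{ik}>t_s$.

The interval $(t_s,\gamma]$ is covered by $O(\ell)$ dyadic intervals. Each singular value of $\mathcal L$ in $(2^j\gamma,2^{j+1}\gamma]$ contributes a squared singular value of at most $16^{-j}$. Thus (A2) gives $\|\mathcal W\|_F^2\le Cn\ell^{-5}$, however large the rank of $\mathcal J$ may be. By Lemma 2, $\|\mathcal W\|_\infty\le C\lambda\ell^{-3/2}$.

Given $\mathcal U,\mathcal V,\Gamma_1$, the tensor $\Xi=(\eta^{-1}P_{\Gamma_2}-I)\mathcal W$ has independent centered entries. Lemma 3 gives, w.h.p.,

$$\|(I-K_1)\Xi\|\le C\ell^{-3/2},\qquad \|K_1\Xi\|_\infty\le C\lambda\ell^{-1/2}. \tag{4.7}$$

None of these events involves $\mathcal L_s$.

The assumed accuracy and (3.1) give $w_{s,e}\ge3/4$ on $\Gamma$ and $w_{s,e}\le n^{-5}$ on $\Omega$. Let $\mathcal B_e=\lambda w_{s,e}\operatorname{sgn}\mathcal E_e$, and let $\mathcal F=g_\gamma[\mathcal L-\mathcal N]-\mathcal G_s$. Then

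$$\|\mathcal B\|_F\le n^{-4},\qquad \|\mathcal F\|_F\le\frac2\gamma\big(\|\mathcal N\|_F+\|\mathcal L_s-\mathcal L\|_F\big)\le4n^{-5}.$$

Define

$$\mathcal Y=\eta^{-1}P_{\Gamma_2}\mathcal W+\mathcal B-K_1(\Xi+\mathcal B-\mathcal F).$$

It agrees with $\mathcal B$ on $\Omega$. By (4.7), it is $o(\lambda)$ on $\Gamma$. Finally,

$$\mathcal Y+\mathcal G_s-\mathcal J=(I-K_1)(\Xi+\mathcal B-\mathcal F)$$

belongs to $T^\perp$ and has spectral norm $o(1)$. □

**Theorem 1** *Assume (A1)–(A4), and let $t\ge0$ satisfy $\Delta(t)\ge\delta$. With probability $1-O(1/n)$, the output $\tilde{\mathcal L}$ of Algorithm 1 satisfies*

$$\|\tilde{\mathcal L}-\mathcal L\|_F\le t.$$

*In particular, recovery is exact when $\Delta(0)\ge\delta$.*

*Proof* Work on the intersection of the following events: (3.1); the event of Lemma 8; the events of Lemma 9 for all $s\le s_*$ with $\Delta(t_s)\ge\delta/3$; and $|\Gamma|/(n^2m)=1-\rho+o(1)$.

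We show by induction that each computed iterate satisfies $\|\mathcal L_s-\mathcal L\|_F\le n^{-5}\gamma_s$. Lemmas 7 and 8 give the case $s=1$.

Suppose that the bound holds at $s$. By (3.1), the entries counted by $\tilde p$ are exactly those of $\Gamma$. Weyl's inequality gives $r_k(2\gamma_s)\le\tilde r_k\le r_k(\gamma_s/2)$. By (3.2),

$$\tilde\Delta=\Delta(\gamma_s)+o(1)=\Delta(t_s)+o(1).$$

If the algorithm continues, then $\Delta(t_s)\ge\delta/3$. Lemma 9 and (4.6) then give the bound at $s+1$.

If it stops at $s$, then $\Delta(\gamma_s)<\delta\le\Delta(t)$. Monotonicity gives $\gamma_s<t$, so the error is less than $t$.

If it completes the loop, then $t_{s_*}<e^{-n^a}$. Hence $\mathcal N=0$ in the last step, and the output equals $\mathcal L$. □

## 5 Lower Bounds

### 5.1 Arbitrary Estimators

The clean entries are observed without noise, so an estimator may use arbitrarily many of their digits. We therefore move $\mathcal L$ along directions that leave those entries fixed.

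**Theorem 2** *Assume (A1)–(A4), and let $t\ge0$ satisfy $\Delta(t)\le-\delta$. Every measurable estimator $\tilde{\mathcal L}$, possibly randomized and given $\mathcal S$ and $\Gamma$, satisfies*

$$\mathbb P\big(\|\tilde{\mathcal L}-\mathcal L\|_F\le t\big)=O(n^{-1/2}).$$

*Proof* If $t=0$, replace it by a positive number below all nonzero singular values. Put $t'=n^8t$. By (3.2), some nonempty symmetric set $A$ satisfies

$$\sum_{k\in A}d_k\ge\psi_{1-\rho}(A)+(\delta-o(1))|A|,$$

where the $d_k$ correspond to $\mathbf r(t')$.

*Step 1: invisible directions.* Let $T'$ consist of the tensors whose Fourier coefficients are supported on triples $(i,j,k)$ with $k\in A$ and

$$\max\{\sigma_{ik},\sigma_{jk}\}>t',\qquad \min\{\sigma_{ik},\sigma_{jk}\}\le\tfrac12\max\{\sigma_{ik},\sigma_{jk}\}.$$

By (A2), $\dim T'\ge n^2\sum_{k\in A}(d_k-2\ell^{-6})$.

On tensors with frequencies in $A$, the rank of $P_\Gamma$ is $\sum_u\dim\operatorname{span}\{D_uf_k:k\in A\}$. By Hoeffding's inequality, w.h.p. this is at most $n^2(\psi_{1-\rho}(A)+\delta|A|/4)$. For such $\Gamma$, the kernel of $P_\Gamma\Theta$ on $T'$ has dimension at least $\delta n^2/2$, for every $(\mathcal U,\mathcal V)$.

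Fix such a $\Gamma$, all the $\xi_e$, and the randomness of the estimator. The estimator is now a function $f(P_\Gamma\mathcal L)$, and $(\mathcal U,\mathcal V)$ is still Haar distributed. Assume first that $f$ is smooth and compactly supported.

Let $M$ be the compression of $\Theta^*P_\Gamma\Theta$ to $T'$. For $\tau>0$, put $\Pi=\tau(M+\tau I)^{-1}$ on $T'$ and $\Pi=0$ on its orthogonal complement. Then

$$0\preceq\Pi\preceq I,\qquad \operatorname{tr}\Pi\ge\delta n^2/2,\qquad \|P_\Gamma\Theta\Pi\|\le\sqrt\tau. \tag{5.1}$$

*Step 2: vector fields.* On each factor of $\mathbb G^2$, consider right multiplication by the elementary rotations. Their generators are $E_{ij}-E_{ji}$ and, on unitary factors, also $\mathrm i(E_{ij}+E_{ji})$, where $E_{ij}$ are matrix units and $i<j$. Denote the corresponding derivatives by $\partial_\nu$.

There are at most $n^2m$ of these derivatives. Each generates a circle of length $2\pi$ and preserves Haar measure. Along such a circle, the entries of $\Theta$ are trigonometric polynomials of degree one.

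For $\mathcal Z\in T'$, we solve $B_k\hat S_k-\hat S_kB_k'=t'\hat Z_k$ with skew-Hermitian $B_k,B_k'$. The positions $(i,j)$ and $(j,i)$ give the system

$$\begin{pmatrix}\sigma_{jk}&-\sigma_{ik}\\-\sigma_{ik}&\sigma_{jk}\end{pmatrix}\begin{pmatrix}(B_k)_{ij}\\(B'_k)_{ij}\end{pmatrix}=t'\begin{pmatrix}(\hat Z_k)_{ij}\\ \overline{(\hat Z_k)_{ji}}\end{pmatrix}.$$

On the support of $T'$, the smallest singular value of this matrix is at least $t'/2$. Set all other entries of $B_k,B_k'$ to zero. We obtain real coefficients $c_\nu$, linear in $\mathcal Z$, such that

$$\sum_\nu c_\nu\partial_\nu\mathcal L=t'\Theta\mathcal Z,\qquad |c_\nu|\le3\sqrt m\|\mathcal Z\|_F.$$

Apply this construction to $\mathcal Z=\Pi\Theta^*\mathbf 1_e$. It gives a smooth vector field $\partial^e=\sum_\nu c^e_\nu\partial_\nu$ with

$$\partial^e\mathcal L=t'\Theta\Pi\Theta^*\mathbf 1_e.$$

Along a circle of $\partial_\nu$, Cramer's rule expresses $c^e_\nu$ as a ratio of trigonometric polynomials of degree $O(n^2m)$. Unless it is constant, it takes each value $O(n^2m)$ times. Since $|c_\nu^e|\le3\sqrt m$, its total variation is $O(n^2m^{3/2})$. Averaging over the circles gives

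$$\mathbb E|\partial_\nu c^e_\nu|\le Cn^2m^{3/2}, \tag{5.2}$$

uniformly in $\tau$.

*Step 3: integration by parts.* Put $x_e=\mathcal L_e-f_e(P_\Gamma\mathcal L)$ and $\pi_e=(\Theta\Pi\Theta^*)_{ee}\ge0$. By (5.1),

$$\partial^ex_e=t'\pi_e+O(\sqrt\tau),\qquad \sum_e\pi_e\ge\delta n^2/2.$$

The constant in the error term may depend on $f$ and $n$, but not on $\tau$. Integration by parts and (5.2) give

$$\sum_e\mathbb E\,\frac{t\,\partial^ex_e}{t^2+x_e^2}=-\sum_{e,\nu}\mathbb E\big[\arctan(x_e/t)\,\partial_\nu c^e_\nu\big]\le Cn^6m^{7/2}.$$

Letting $\tau\to0$, we find

$$\frac{t'}{5t}\cdot\frac{\delta n^2}2\cdot\mathbb P\Big(\max_e|x_e|\le2t\Big)\le Cn^6m^{7/2}.$$

The probability is therefore at most $Cn^{-1/2}$, uniformly in $f$.

Every measurable $f$ is a limit in probability of smooth compactly supported functions. Thus the same bound holds for general $f$, with $t$ in place of $2t$. Finally, $\|\cdot\|_\infty\le\|\cdot\|_F$. □

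### 5.2 The Convex Model

**Theorem 3** *Assume (A1)–(A4), with $\sigma_{ik}=\sigma_i$ for all $k$. Let $\theta=j/n\le1-\delta$ satisfy $(1-\theta)^3\le\rho-\delta$. With probability $1-O(1/n)$, simultaneously for all $\lambda>0$, every minimizer $\tilde{\mathcal L}$ of (1.1) satisfies*

$$\|\tilde{\mathcal L}-\mathcal L\|_F\ge\sigma_j.$$

*Proof* We may assume $\sigma_j>0$. Let $T,\mathcal J,d$ correspond to $r_k=j$. Since $\rho<1/2$, we have $\theta>1/5$.

Put $\delta_1=\delta^2/10$ and $\rho_1=(1-\theta)^3+\delta_1\le\rho$. Thin $\Omega$ independently to a Bernoulli set $\Omega_1$ of density $\rho_1$. Its complement $\Gamma'$ has density $p=1-\rho_1$, and

$$p-d=\theta(1-\theta)^2-\delta_1\ge\delta_1.$$

For a small constant $\tau$, define

$$\mathcal Z=R_{\Gamma'}\mathcal J,\qquad \chi=\langle\mathcal J,\mathcal Z\rangle=\|P_{\Gamma'}\mathcal Z\|_F^2+\tau\|\mathcal Z\|_F^2.$$

We show that $\chi$ exceeds $n$ by a constant factor, and that an accurate minimizer would prevent this.

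*Step 1: the size of $\chi$.* Define $Q_u,D_u$ using $\Gamma'$, and put $q=d/(p-d)$. The vectors $\iota_u^*\mathcal J$ and $\iota_u^*R_{\Gamma'\setminus u}\mathcal J$ are jointly independent of $D_u$. By (4.2),

$$\sum_u\mathbb E\big\langle\iota_u^*\mathcal J,\ (D_u-pI)(I+Q_uD_u)\iota_u^*\mathcal Z\big\rangle=0.$$

By Lemma 5, replacing $Q_u$ by $qI$ changes this sum by at most

$$C\tau\sqrt n\,\mathbb E\|\mathcal Z\|_F+o(1)\le C\sqrt\tau\,(n+\mathbb E\chi).$$

Now $(D_u-pI)(I+qD_u)=(1+q\rho_1)D_u-pI$ and $\langle\mathcal J,P_{\Gamma'}\mathcal Z\rangle=j-\tau\chi$. Consequently,

$$\frac{\mathbb E\chi}n=\theta\,\frac{1+q\rho_1}p+O(\sqrt\tau)=\frac{\theta(1-\theta)^2}{\theta(1-\theta)^2-\delta_1}+O(\sqrt\tau).$$

The last fraction is at least $1+6\delta_1$, because $\theta(1-\theta)^2\le4/27$. Fix $\tau$ sufficiently small. Lemma 4(ii), applied to $\mathcal J/\sqrt j$, gives w.h.p.

$$\chi\ge(1+\delta_1)n. \tag{5.3}$$

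*Step 2: the error signs.* Let $\mathcal L'$ retain the singular values above $n^{-b}/2$. By (3.2), there are $j'=o(n)$ of them in each slice. In particular, $\sigma_j\le n^{-b}/2$.

On (3.1), we have $\operatorname{sgn}\mathcal E_e=\operatorname{sgn}(\xi_e-\mathcal L'_e)$ for $e\in\Omega$. Put

$$\mathcal B=R_{\Gamma'}P_{\Omega_1}\operatorname{sgn}(\xi-\mathcal L'),\qquad\text{so that}\qquad \|\mathcal B\|_F\le|\Omega|^{1/2}/\tau.$$

Group the indices $j'+1,\dots,j$ into pairs, with at most one left over. Changing the signs of a pair of columns in all Fourier slices of $\mathcal U$ preserves its law. It leaves $T$, $\mathcal L'$ and $\mathcal B$ unchanged, and it reverses the corresponding part of $\mathcal J$.

These parts are mutually orthogonal and have Frobenius norm $\sqrt2$. The remaining part has norm at most $\sqrt{j'+1}$. Hoeffding's inequality gives, w.h.p.,

$$|\langle\mathcal B,\mathcal J\rangle|\le\|\mathcal B\|_F\big(\sqrt{j'+1}+C\sqrt\ell\big)=o\big(\sqrt{n|\Omega|}\big). \tag{5.4}$$

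*Step 3: optimality.* Work on (3.1), (5.3) and (5.4), none of which involves $\lambda$. Suppose that a minimizer has error less than $\sigma_j$. Then $\mathcal X-\tilde{\mathcal L}$ has the signs of $\mathcal E$ on $\Omega$. Optimality provides $\mathcal Y$ with

$$\|\mathcal Y\|\le1,\qquad \langle\mathcal Y,\tilde{\mathcal L}\rangle=\|\tilde{\mathcal L}\|_*,\qquad \mathcal Y_e=\lambda\operatorname{sgn}\mathcal E_e\quad(e\in\Omega).$$

In particular, $\lambda|\Omega|^{1/2}\le\|\mathcal Y\|_F\le\sqrt n$. Expanding $\mathcal L$ in its singular vectors gives

$$\sigma_j\big(j-\langle\mathcal Y,\mathcal J\rangle\big)\le\|\mathcal L\|_*-\langle\mathcal Y,\mathcal L\rangle\le2\|\tilde{\mathcal L}-\mathcal L\|_*\le2\sqrt n\,\sigma_j.$$

Let $U_k,V_k$ be the first $j$ columns of $\hat U_k,\hat V_k$. Then

$$\|P_T\mathcal Y-\mathcal J\|_F^2\le\frac1m\sum_k\big(\|\hat Y_kV_k-U_k\|_F^2+\|\hat Y_k^*U_k-V_k\|_F^2\big)\le4\big(j-\langle\mathcal Y,\mathcal J\rangle\big)\le8\sqrt n.$$

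Since $\mathcal Z\in T$ and $\|\mathcal Z\|_F\le\sqrt n/\tau$, it follows from (5.4) that

$$\chi=\langle\mathcal Y,P_{\Gamma'}\mathcal Z\rangle+\lambda\langle\mathcal B,\mathcal J\rangle+O(n^{3/4})\le\sqrt{n\chi}+o(n).$$

This contradicts (5.3). □

**Corollary 1** *Fix $0<\rho<1/2$ and a sufficiently small $\varepsilon>0$. Assume (A1)–(A4), with a common spectrum $(\sigma_i)$ and with $\delta$ sufficiently small in terms of $\rho$ and $\varepsilon$. Each of the following holds with probability tending to one:*

| Method | Frobenius error |
|---|---|
| Algorithm 1 | at most $\sigma_{\lceil(1-\sqrt\rho-\varepsilon)n\rceil}$ |
| Any given estimator | at least $\sigma_{\lceil(1-\sqrt\rho+\varepsilon)n\rceil}$ |
| Model (1.1), for every $\lambda$ | at least $\sigma_{\lceil(1-\rho^{1/3}+\varepsilon)n\rceil}$ |

*Proof* By Remark 1, $\Delta(t)=(1-r(t)/n)^2-\rho$. If $\sigma_j>0$, then (A2) gives $j-n/\ell^6\le r(\sigma_j)<j$. If $\sigma_j=0$, then $r(0)<j$ and the lower bounds are trivial. Apply Theorems 1–3. □

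For example, let $\sigma_i=e^{-i}$ and $\rho=0.1$. For large $n$ and small $\delta$, Algorithm 1 has error at most $e^{-0.68n}$, and no estimator reaches $e^{-0.69n}$. Model (1.1) has error at least $e^{-0.54n}$ for every $\lambda$.

## 6 Concluding Remarks

Under (A1)–(A4), the sign of the margin determines the attainable accuracy in TRPCA, up to an arbitrarily small constant in the margin. Reweighting the $e^\gamma$-type surrogate reaches that accuracy. Once a singular value has been resolved, its weight almost vanishes, so the certificate only has to carry the singular values near the current scale. The TNN keeps weight one on all of them, which produces the cube in Theorem 3.

The results are asymptotic and have several limits. At rank proportional to $n$, assumption (A2) forces a dynamic range of at least $\exp(c\log^6n)$. It therefore excludes power-law spectra, and we do not claim that the theorems predict the decibel gains measured on finite images. Theorem 3 is a lower bound that we have not shown to be tight. Finally, the guarantee concerns Algorithm 1, not the alternating direction iteration of [16]. Extending it to that iteration and to power-law spectra remains open.
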